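# A Constant-Factor Approximation for the Capped Hose Model in Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the capped hose model of robust network design, the traffic at each terminal is bounded, and so is the traffic between each pair of terminals. Bosman and Olver solved some special cases exactly, and left open whether the model admits a constant-factor approximation. We give one for planar networks, with no restriction on the bounds. Our single-path solution is within a constant factor even of the best multipath solution, and the problem remains APX-hard on planar networks. More generally, we obtain an $O(f^2)$-approximation on planar networks whenever the demands are constrained by upper bounds on the total traffic of given sets of pairs, with each pair lying in at most $f$ sets.

Both algorithms rest on a geometric theorem. Any family of trees in a weighted planar graph can be enlarged, each by a constant factor in length, so that two trees intersect whenever their original distance was at most the length of the shorter one. This statement fails for graphs of treewidth 3.

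**Keywords and phrases** robust network design, VPN problem, planar graphs

## 1 Introduction

In *robust network design* (RND) [3] we reserve capacity in a network before the traffic is known. We are given a graph $G=(V,E)$ with a cost per unit of capacity on each edge, a set $W$ of terminals, and a *universe* $\mathcal U$ of possible demand matrices. We must fix a path for every pair of terminals, and buy enough capacity to route any $D\in\mathcal U$ along these paths. If each pair may instead split its traffic over several paths in fixed proportions, we obtain the *multipath* problem, which is a relaxation.

In the *hose model* [8, 12], the only constraint on $D$ is a bound $b_i$ on the total traffic at each terminal $i$. The resulting *VPN problem* is polynomially solvable, by a theorem of Goyal, Olver and Shepherd [16]. The hose model cannot express that some pairs communicate little or not at all. For this reason Fréchette, Shepherd, Thottan and Winzer [13] introduced the *capped hose model*, which adds a bound $d_{ij}$ for every pair. Bosman and Olver [5] studied the special case where $b_i=1$ for all $i$, and $d$ is the adjacency matrix of a *mask graph* $H$. They solved this *masked VPN problem* exactly when $H$ is a cycle or a tree of bounded degree, and within a constant factor when $H$ is any tree. They left open whether a constant factor is achievable for the capped hose model, or even for arbitrary masks.

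The other constant-factor results in the area also need a special traffic structure: senders and receivers [17], non-communicating groups [10], or demands routable on a given tree [20]. For arbitrary caps, the standard guarantee is the $O(\log |V|)$ that holds for RND in general. It is due to A. Gupta (see [13, 15]) and uses random tree embeddings [11], which lose a logarithmic factor already on series-parallel graphs [18]. Iglesias, Rajaraman, Ravi and Sundaram [19] studied a close relative of the masked problem, and gave a logarithmic approximation and a non-constant integrality gap. To our knowledge, no constant factor was known for arbitrary masks on planar networks.

We restrict the network and leave the traffic bounds arbitrary. Our main result answers the question of Bosman and Olver for planar networks.

▶ **Theorem 1.** *For the capped hose model on a planar network, with arbitrary $b$ and $d$, one can find in polynomial time a single-path solution that costs at most $478$ times the multipath optimum.*

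We have not tried to optimize the constant. It cannot be replaced by $1+\varepsilon$ for every $\varepsilon>0$ unless P = NP, since the problem is APX-hard on planar networks (Proposition 15). This is in contrast to its special case Steiner tree [4].

The method extends beyond the capped hose model. Say that a universe has *overlap* $f$ if it is defined by a list of upper bounds on the total demand of sets of pairs, and each pair lies in at most $f$ of the sets. The sets are otherwise arbitrary. The capped hose model has overlap 3. The overlap stays bounded if we add a budget on the total traffic, or bounds on the traffic leaving each region in a hierarchy of bounded depth.

▶ **Theorem 2.** *For a universe of overlap $f$ on a planar network, one can find in polynomial time a single-path solution that costs $O(f^2)$ times the multipath optimum.*

Both algorithms have two stages. The first works in any network. It rounds a multipath solution to a collection of trees, such that trees that ought to intersect at least come close to each other. The second stage closes the gaps, and this is where planarity enters. Below, $c(Q)$ is the total cost (or length) of a subgraph $Q$, and a tree may be a single vertex.

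▶ **Theorem 3.** *Let $Q_1,\dots,Q_m$ be trees in a connected planar graph with nonnegative edge costs, and let $R_i\ge c(Q_i)$. One can find in polynomial time connected subgraphs $Q_i^*\supseteq Q_i$ with $c(Q_i^*)\le 187R_i$, such that $Q_i^*$ and $Q_j^*$ share a vertex whenever $\operatorname{dist}(Q_i,Q_j)\le\min\{R_i,R_j\}$.*

If all the $R_i$ are equal, such a statement follows from sparse covers of planar graphs [6]. Sparse covers have been used scale by scale for planar buy-at-bulk problems [23]. The difficulty here is that a long tree may pass close to smaller trees of every size. Handling one scale at a time would cost it a constant multiple of its length *per scale*, and the logarithm would return. Theorem 3 handles all scales for a constant in total. It fails for graphs of treewidth 3 (Proposition 16), although these have sparse covers too.

## 2 Problem definition and preliminaries

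An instance consists of a connected graph $G=(V,E)$ with costs $c:E\to\mathbb R_+$, a set $W$ of terminals located at vertices, and a list $\mathcal S$ of subsets of $\binom W2$ with bounds $\beta_S\ge0$. Every pair lies in at least one and at most $f$ of the sets. The universe is

$$\mathcal U=\Big\{D\in\mathbb R_+^{\binom W2}:\ \sum_{ij\in S}D_{ij}\le\beta_S\ \text{ for all } S\in\mathcal S\Big\}.$$

In the capped hose model, the pairs containing a terminal $i$ form a set with bound $b_i$, and each pair $ij$ forms a set with bound $d_{ij}$. (In a bounded universe, infinite bounds can be replaced by large finite ones.) Several terminals may share a vertex, which is equivalent to attaching them by pendant edges of cost zero. We may therefore contract the edges of cost zero, and in Sections 4 and 5 we assume $c>0$. We write $\operatorname{dist}$ for shortest path distance, and $c(x)=\sum_e c(e)x(e)$ for $x\in\mathbb R^E_+$. Two subgraphs *meet* if they share a vertex.

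A multipath solution chooses a unit $i$-$j$ flow for each pair. If this flow puts $g_{ij}(e)$ on edge $e$, the capacity required is

$$u(e)=\max_{D\in\mathcal U}\sum_{ij}D_{ij}\,g_{ij}(e),$$

and the solution costs $c(u)$. In a single-path solution, every flow is a path.

We use the dual viewpoint of [2, 5]. By linear programming duality,

$$u(e)=\min\Big\{\sum_S\beta_S\,y_S(e):\ \sum_{S\ni ij}y_S(e)\ge g_{ij}(e)\ \text{ for all } ij,\quad y_S(e)\ge0\Big\}.\tag{1}$$

Call a family of vectors $y_S\in\mathbb R_+^E$ a *fractional solution* if, for every pair $ij$, the capacities $\sum_{S\ni ij}y_S$ support a unit $i$-$j$ flow. By (1), the multipath optimum is the minimum of $\sum_S\beta_S\,c(y_S)$ over fractional solutions. This is a linear program of polynomial size.

Call a family of subgraphs $Y_S$ an *integral solution* if $\bigcup_{S\ni ij}Y_S$ connects $i$ to $j$ for every pair. Routing each pair inside this union gives, again by (1), a single-path solution of cost at most $\sum_S\beta_S\,c(Y_S)$. So it suffices to round a fractional solution to an integral one while bounding each $c(Y_S)$ in terms of $c(y_S)$.

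In Sections 4 and 5 we view each edge $e$ as a segment of length $c(e)$, and $B(v,\rho)$ denotes the closed ball in the resulting space. A vector $x\in\mathbb R_+^E$ defines a measure $\mu_x$ with density $x(e)$ on $e$, whose total mass is $c(x)$. If $x$ supports a unit $i$-$j$ flow, a path decomposition gives a random $i$-$j$ path $P$ with $\Pr[e\in P]\le x(e)$. Hence, for every measurable set $F$,

$$\mathbb E\big[\operatorname{length}(P\cap F)\big]\le\mu_x(F).\tag{2}$$

## 3 Making nearby trees meet

A *request* is a pair $(v,r)$ with $v\in V$ and $r\ge0$. Our main technical theorem is the following. Note that $A(v,r)$ does not depend on $Q$.

▶ **Theorem 4** (Meeting theorem)**.** *Let $G$ be a connected planar graph with nonnegative edge costs. Every request $(v,r)$ can be assigned a connected subgraph $A(v,r)$ containing $v$, with $c(A(v,r))\le70r$, so that the following holds. Given a tree $Q$ in $G$, a number $R\ge0$, and finitely many requests $(v,r)$ with*

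$$\operatorname{dist}(v,Q)\le r\le R,$$

*there is a connected subgraph $Q^+\supseteq Q$ that meets $A(v,r)$ for each of these requests and satisfies*

$$c(Q^+)\le 7c(Q)+20R.$$

*All these subgraphs can be computed in polynomial time.*

Theorem 3 follows at once. Choose a vertex $v_i$ in each $Q_i$. Apply Theorem 4 to $Q_i$, with $R=2R_i$ and the requests $(v_j,2R_j)$ for all $j$ with $\operatorname{dist}(Q_i,Q_j)\le R_j\le R_i$. These are admissible because $c(Q_j)\le R_j$. Then $Q_i^*=Q_i^+\cup A(v_i,2R_i)$ has the required intersections, and it costs at most $(7+40+140)R_i$.

### 3.1 Overview

In the Euclidean plane we could let $A(v,r)$ be a circle around $v$ together with a radius, since any long curve passing near $v$ crosses the circle. In a planar graph, a ball need not be enclosed by anything short.

Instead we fix a shortest path tree, as in the construction of planar path separators [24], and order the vertices from left to right. The subgraph $A(v,r)$ consists essentially of three short *arches*, with a short ray towards the root from each of their ends. The tree $Q$ can miss it in two ways. First, $Q$ may approach from below and turn back. We handle this by growing rays from the local high points of $Q$. Second, $Q$ may enter the *pocket* enclosed by an arch and the root paths of its ends. Such requests are served greedily, from left to right. Planarity forces the requests that we pay for to use up disjoint parts of a single budget, whatever their scales.

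### 3.2 Pockets

Fix a plane drawing of $G$, a root $o$, and a shortest path tree $T$ from $o$. Replace each edge $xy\notin T$ by a path $x,x',y',y$ with costs $0,c(xy),0$, and add $xx'$ and $yy'$ to $T$. It suffices to prove Theorem 4 for the new graph, because contracting the added zero-cost edges preserves costs, connectivity and intersections. We call the edges outside $T$ *chords*. They are now pairwise disjoint, and their ends are leaves of $T$.

The *depth* of a vertex $x$ is $h(x)=\operatorname{dist}(o,x)$. Let $\pi(x)$ be the path in $T$ from $x$ to $o$. Let $\operatorname{ray}(x,L)$ be the initial segment of $\pi(x)$ formed by the vertices of depth at least $h(x)-L$. It costs at most $L$.

Walk around $T$ in the drawing, starting at $o$, and order the vertices by their first visit. We denote this order by $\prec$. An edge $xy$ *spans* a vertex $w$ if $x\prec w\prec y$. The order has two standard properties.

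- **(O1)** The descendants of a vertex $x$, including $x$, form an interval that starts at $x$. In particular, if $xy\in T$ and $x\preceq w\preceq y$, then $x\in\pi(w)$.
- **(O2)** There are no chords $xx'$ and $yy'$ with $x\prec y\prec x'\prec y'$.

Property (O2) holds because cutting the sphere along $T$ leaves a disc, in which the chords are disjoint curves. It is our only use of planarity.

▶ **Definition 5.** Let $X$ be a path with ends $x_1$ and $x_2$, possibly equal. The *wall* of $X$ is $X\cup\pi(x_1)\cup\pi(x_2)$. The *pocket* of $X$ is the set of vertices outside $X$ that are spanned by an odd number of chords of $X$.

▶ **Lemma 6.** *Let $X$ be a path with ends $x_1\preceq x_2$.*

1. *Every vertex in the pocket of $X$ comes strictly after the $\prec$-first vertex of $X$.*
2. *If $x_1\preceq w\preceq x_2$ and $\pi(w)$ does not meet $X$, then $w$ is in the pocket of $X$.*
3. *If a connected subgraph avoids the wall of $X$ and has a vertex in the pocket, then all its vertices are in the pocket.*

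**Proof.** Part 1 is immediate. In part 2 we have $w\notin X$ and $x_1\prec w\prec x_2$, so an odd number of edges of $X$ span $w$. By (O1), none of them is in $T$.

For part 3, consider an edge $ww'$ with $w\prec w'$ and both ends off the wall. Let $J=\{x:w\prec x\prec w'\}$. A chord of $X$ spans exactly one of $w,w'$ if and only if it has exactly one end in $J$. So it suffices to show that the number of such chords is even.

If $ww'$ is a chord, there are none, by (O2). Otherwise $w'$ is a child of $w$, and $J$ consists of the subtrees of the earlier children of $w$. As $w\notin\pi(x_1)\cup\pi(x_2)$, neither end of $X$ lies in $J$. Thus an even number of edges of $X$ have exactly one end in $J$. All of these are chords, because every edge of $T$ leaving $J$ is incident to $w$, and $w\notin X$. ◀

### 3.3 The subgraphs $A(v,r)$

The *level* of an edge $e=xy$ is

$$\operatorname{lev}(e)=\max\{h(x),h(y)\}+c(e).$$

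Fix a request $(v,r)$, and call an edge *shallow* if its level is at most $h(v)+2r$.

Among the vertices within distance $r$ of $v$, let $v^-$ be the first and $v^+$ the last in the order $\prec$. Take shortest paths from $v$ to $v^-$ and to $v^+$, and let $X_0$ be a $v^-$-$v^+$ path in their union. Every vertex of $X_0$ is within distance $r$ of $v$. Define

$$N=\{w:\ v^-\preceq w\preceq v^+\text{ and }\pi(w)\text{ meets }X_0\}.$$

▶ **Observation 7.** *If $w\in N$ and the edge $wp$ is shallow, then some walk of length at most $4r$ starts at $v$ and ends with the edge $wp$.*

**Proof.** Let $x$ be a common vertex of $\pi(w)$ and $X_0$. Go from $v$ to $x$, down $T$ to $w$, and on to $p$. Since $h(x)\ge h(v)-r$ and $h(w)+c(wp)\le h(v)+2r$, the length is at most $r+h(w)-h(x)+c(wp)\le4r$. ◀

A shallow chord $wp$ with $w\in N$ is a *left chord* if $p\prec v^-$, and a *right chord* if $v^+\prec p$. Let $X_1$ be the left chord whose end $p$ comes first, and $X_2$ the right chord whose end $p$ comes last. The *arches* of the request are the path $X_0$ and, when they exist, the one-edge paths $X_1$ and $X_2$.

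▶ **Definition 8.** The subgraph $A(v,r)$ is the union of

- the two chosen shortest paths from $v$ to $v^-$ and $v^+$,
- the walks given by Observation 7 for $X_1$ and $X_2$, and
- $\operatorname{ray}(x,10r)$ for each end $x$ of each arch.

This subgraph is connected, and it costs at most $2r+8r+60r=70r$. Every vertex of an arch is within distance $4r$ of $v$ and has depth at most $h(v)+2r$. Consequently, for each arch $X$,

$$A(v,r)\text{ contains every vertex of the wall of }X\text{ with depth at least }h(v)-8r.\tag{3}$$

### 3.4 Growing rays from $Q$

Now fix $Q$, $R$ and the requests. Rank the vertices of $Q$ by increasing depth, breaking ties arbitrarily, and call a vertex *higher* than those ranked after it. Let $t_0$ be the highest vertex.

For $t\ne t_0$, let $\delta(t)$ be the least $\lambda$ such that $t$ is joined to a higher vertex by edges of $Q$ of level at most $\lambda$. Set $\sigma(t)=\delta(t)-h(t)\ge0$, and $\sigma(t_0)=R$. The number $\sigma(t)$ is a variant of the topological persistence of a local minimum [9]. Define

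$$Q_0=Q\cup\bigcup_{t\in V(Q)}\operatorname{ray}(t,2\sigma(t)).$$

▶ **Lemma 9.** $c(Q_0)\le5c(Q)+2R$.

**Proof.** Start from the vertices of $Q$ and insert its edges in order of level. Each edge $e$ merges two components. Exactly one vertex $t$ then ceases to be the highest in its component, and $\delta(t)=\operatorname{lev}(e)$. This happens once for each $t\neq t_0$, so

$$\sum_{t\ne t_0}\sigma(t)=\sum_{e\in E(Q)}\operatorname{lev}(e)-\sum_{t\ne t_0}h(t).$$

Now pair each $t\ne t_0$ with the first edge $e$ of the path in $Q$ from $t$ to $t_0$. This is a bijection, and $\operatorname{lev}(e)-h(t)\le2c(e)$. So the sum is at most $2c(Q)$, and the rays cost at most $4c(Q)+2R$. ◀

▶ **Lemma 10.** *Let $(v,r)$ be one of the requests, and suppose that $Q_0$ does not meet $A(v,r)$. Then some vertex $p$ of $Q$ with $\operatorname{dist}(v,p)\le4r$ lies in the pocket of an arch of $(v,r)$.*

**Proof.** Choose $q\in V(Q)$ with $\operatorname{dist}(v,q)\le r$. Let $K$ be the set of vertices reachable from $q$ along shallow edges of $Q$.

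Suppose that $K\subseteq N$, and let $t$ be the highest vertex of $K$. Then $h(t)\le h(q)\le h(v)+r$. Either $t=t_0$ or $\delta(t)>h(v)+2r$, and in both cases $\sigma(t)\ge r$. Since $t\in N$, the path $\pi(t)$ meets $X_0$, at a vertex of depth at least $h(v)-r\ge h(t)-2r$. This vertex lies on $\operatorname{ray}(t,2\sigma(t))$, contrary to our assumption.

So there is a vertex $p\in K\setminus N$ that either equals $q$ or is joined to some $w\in N$ by a shallow edge of $Q$. In both cases $\operatorname{dist}(v,p)\le4r$, using Observation 7 in the second. If $v^-\preceq p\preceq v^+$, then $\pi(p)$ avoids $X_0$, and $p$ is in the pocket of $X_0$ by Lemma 6(2). This covers the case $p=q$.

Otherwise $p\prec v^-\preceq w$ or $w\preceq v^+\prec p$. Suppose $wp$ is in $T$. By (O1), one of its ends lies on $\pi(v^-)\cup\pi(v^+)$. Both ends have depth at least $h(v)-4r$, so by (3) the tree $Q$ meets $A(v,r)$, a contradiction.

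Hence $wp$ is a left or a right chord. It is not an arch, since $Q$ avoids $A(v,r)$. By the choice of the arches, $X_1$ spans $p$ in the first case and $X_2$ spans $p$ in the second. ◀

### 3.5 From pockets to intersections

For each request $(v,r)$ such that $Q_0$ misses $A(v,r)$, fix a vertex $p$ and an arch $X$ as in Lemma 10. Let $a$ be the $\prec$-first vertex of $X$. The *link* $L$ of the request is the union of shortest paths from $v$ to $p$ and from $v$ to $a$. It costs at most $8r$, and its vertices have depth at least $h(v)-4r$. The *window* of the request is the interval

$$[\,h(v)-8r,\ h(v)-4r\,].$$

Start with the subgraph $Q_0$, and process these requests in $\prec$-increasing order of $a$, breaking ties arbitrarily. If the current subgraph misses $A(v,r)$, add the link and call the request *paid*. Let $Q^+$ be the final subgraph. Each link contains both $p$ and $v$, so $Q^+$ is connected and meets $A(v,r)$ for all the requests.

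For $\lambda\in\mathbb R$, let $Q_{\ge\lambda}$ be the subgraph of $Q$ induced by the vertices of depth at least $\lambda$. If $\lambda$ is in the window of a request, then the vertex $p$ of that request lies in $Q_{\ge\lambda}$.

▶ **Lemma 11.** *If $\lambda$ lies in the windows of two paid requests, then their vertices $p$ lie in different components of $Q_{\ge\lambda}$.*

**Proof.** Let $(v,r)$ be paid before $(v',r')$, and use primes for the objects of the later request. Suppose that $p$ and $p'$ lie in one component $Z$ of $Q_{\ge\lambda}$.

The subgraph $Z\cup L$ is connected. It is present when $(v',r')$ is processed, so it avoids $A(v',r')$. Since $\lambda\le h(v)-4r$, all its vertices have depth at least $\lambda$, and $\lambda\ge h(v')-8r'$. By (3), $Z\cup L$ therefore avoids the entire wall of $X'$.

Now $Z\cup L$ contains $p'$, which is in the pocket of $X'$. By Lemma 6(3), its vertex $a$ is in that pocket too. Lemma 6(1) gives $a'\prec a$, which contradicts the processing order. ◀

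**Proof of Theorem 4.** Let $n(\lambda)$ be the number of components of $Q_{\ge\lambda}$. For $\lambda\le h(t_0)$ we have $n(\lambda)=1$. For $\lambda>h(t_0)$, each component contains the end $y$ of an edge $xy$ of $Q$ with $h(x)<\lambda\le h(y)$. A given edge plays this role for an interval of values $\lambda$ of length at most $c(xy)$.

Every request has $h(v)\ge h(t_0)-r$, so all windows lie in $[h(t_0)-9R,\infty)$. Windows have length $4r$, and Lemma 11 yields

$$\sum_{(v,r)\text{ paid}}4r\ \le\ \int_{h(t_0)-9R}^{\infty}n(\lambda)\,d\lambda\ \le\ 9R+c(Q).$$

The added links thus cost at most $18R+2c(Q)$. Together with Lemma 9, this gives $c(Q^+)\le7c(Q)+20R$. Every step of the construction takes polynomial time. ◀

## 4 The capped hose case

We first show that a terminal can afford a tree that passes near its partners. The lemma holds in any network. Its greedy selection is the clustering step familiar from facility location [21].

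▶ **Lemma 12.** *Let $i$ be a terminal and $J$ a set of terminals. Let $y$ and $x_j$, for $j\in J$, be vectors in $\mathbb R_+^E$ such that $y+x_j$ supports a unit $i$-$j$ flow. Then one can find in polynomial time a tree $Q$ containing $i$ with*

$$c(Q)\le4c(y)\qquad\text{and}\qquad\operatorname{dist}(j,Q)\le4c(x_j)\quad\text{for all }j\in J.$$

**Proof.** Put $\rho_j=c(x_j)$. Start with $M=\{i\}$, go through $J$ in nondecreasing order of $\rho_j$, and add $j$ to $M$ if $\operatorname{dist}(j,M)>4\rho_j$. Any tree containing the final set $M$ satisfies the distance bounds.

The balls $B_j=B(j,2\rho_j)$, for $j\in M\setminus\{i\}$, are pairwise disjoint and do not contain $i$. Every $i$-$j$ path has length at least $2\rho_j$ inside $B_j$. By (2),

$$\mu_y(B_j)\ge2\rho_j-\mu_{x_j}(B_j)\ge\rho_j.$$

Summing gives $\sum_{j\in M\setminus\{i\}}\rho_j\le c(y)$. So the vector $x=y+\sum_{j\in M\setminus\{i\}}x_j$ costs at most $2c(y)$, and it puts capacity at least 1 on every cut that separates $M$. The algorithm of Goemans and Williamson [14] finds a tree containing $M$ whose cost is at most twice that of any such vector. ◀

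**Proof of Theorem 1.** Compute an optimal fractional solution. It consists of a vector $y_i$ for each terminal and a vector $z_{ij}$ for each pair, such that $y_i+y_j+z_{ij}$ supports a unit $i$-$j$ flow. With $s_i=c(y_i)$ and $t_{ij}=c(z_{ij})$, the multipath optimum equals

$$\sum_i b_is_i+\sum_{ij}d_{ij}t_{ij}.$$

Number the terminals so that $s_1\le s_2\le\cdots$. For each $i$, apply Lemma 12 with $J=\{j:j<i\}$, $y=y_i$ and $x_j=y_j+z_{ij}$. We obtain a tree $Q_i$ containing $i$ with

$$c(Q_i)\le4s_i,\qquad\operatorname{dist}(j,Q_i)\le4s_j+4t_{ij}\quad\text{for all }j<i.$$

Call a pair $ij$ with $j<i$ *near* if $\operatorname{dist}(j,Q_i)\le5s_j$. Apply Theorem 4 to $Q_i$, with $R=5s_i$ and a request $(j,5s_j)$ for each near pair $ij$ with $j<i$. Terminal $i$ buys the connected subgraph

$$Y_i=Q_i^+\cup A(i,5s_i),\qquad c(Y_i)\le(28+100+350)\,s_i=478s_i.$$

If $ij$ is near, then $Y_i$ meets $Y_j$, and we let $Z_{ij}$ be empty. If it is not, then $5s_j<4s_j+4t_{ij}$, so $s_j<4t_{ij}$. In this case let $Z_{ij}$ be a shortest path from $j$ to $Q_i$, which costs at most $20t_{ij}$.

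In both cases $Y_i\cup Y_j\cup Z_{ij}$ connects $i$ to $j$. So we have an integral solution, and each of its parts costs at most 478 times its fractional counterpart. ◀

▶ **Remark.** In the tree version of the problem of Iglesias et al. [19], each terminal buys a tree containing it, and the trees of terminals adjacent in a given graph $H$ must meet. Run the proof above for the pairs in $E(H)$ only, with all $z_{ij}$ fixed to zero. The linear program is a relaxation of their problem, and every pair is near. So their problem also has a 478-approximation on planar networks.

## 5 The bounded overlap case

A general constraint $S$ has no terminal at which to root a tree. Moreover, the flow of one pair may be paid for by different constraints at different distances from its ends. We will therefore connect each pair through a chain of trees, with one tree per scale at each end.

Fix a fractional solution $(y_S)$, and write $\mu_S$ for $\mu_{y_S}$. Rescale so that every edge costs at least 4. A *scale* is a number $\rho\in\{1,2,4,\dots\}$ not exceeding the diameter of $G$. The number of scales is polynomial in the input size.

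For each $S$ separately, go through the balls $B(i,\rho)$, for terminals $i$ and scales $\rho$, in nondecreasing order of $\rho$. Declare a ball to be an *$S$-atom* if its part outside the earlier $S$-atoms has $\mu_S$-measure at least $\rho/(2f)$. Atoms of different constraints are regarded as distinct objects. The parts just measured are disjoint, so

$$\text{the radii of the $S$-atoms sum to at most }2f\,c(y_S).\tag{4}$$

Also, for every terminal $i$ and scale $\rho$,

$$\mu_S\Big(B(i,\rho)\setminus\bigcup\{S\text{-atoms of radius at most }\rho\}\Big)<\frac{\rho}{2f}.\tag{5}$$

▶ **Lemma 13.** *Let $i,j$ be terminals and $\rho\le\operatorname{dist}(i,j)$ a scale. One can find in polynomial time a constraint $S\ni ij$, a set $\mathcal A$ of $S$-atoms of total radius at least $\rho/(4f)$, and a tree of cost at most $3\rho$ that contains $i$ and the centers of the atoms in $\mathcal A$.*

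**Proof.** Consider only the atoms of radius at most $\rho$ that belong to constraints containing $ij$. Let $F$ be the part of $B(i,\rho)$ outside all of them. By (5), $\sum_{S\ni ij}\mu_S(F)<\rho/2$. By (2), some path in the decomposition of the $i$-$j$ flow has length less than $\rho/2$ inside $F$. Let $P$ be its initial part, up to the first point at distance $\rho$ from $i$.

Follow $P$ from $i$. Whenever the current point lies in an atom that has not yet been used, use that atom: go by shortest paths to its center, and from there to the last point of $P$ in the atom. Then continue along $P$. The portions of $P$ that we actually follow lie in $F$, apart from their endpoints. So at every moment, the length of our walk is less than $\rho/2$ plus twice the total radius of the atoms used so far.

The walk ends at distance $\rho$ from $i$, so this total radius eventually exceeds $\rho/4$. Stop at the center of the first atom that brings it to at least $\rho/4$. The total radius is then at most $5\rho/4$, and the walk has length at most $3\rho$. The centers are vertices of $G$. Joining $i$ and the successive centers by shortest paths gives a connected subgraph of cost at most $3\rho$, and we take a spanning tree of it. Finally, one of the at most $f$ constraints containing $ij$ accounts for at least $\rho/(4f)$ of the radius used. ◀

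We call the output of Lemma 13 the *piece* for $(i,j,\rho)$. It has scale $\rho$ and *belongs to* $S$.

**Proof of Theorem 2.** Start from an optimal fractional solution, and compute the pieces for all ordered pairs $(i,j)$ and all scales $\rho\le\operatorname{dist}(i,j)$.

We select pieces as in the Vitali covering lemma. For each $S$, go through the pieces belonging to $S$ in nonincreasing order of scale. Keep a piece if its set $\mathcal A$ has no atom in common with that of a piece kept before. By (4) and Lemma 13, the scales of the kept pieces of $S$ sum to at most $8f^2c(y_S)$.

The piece for $(i,j,\rho)$ shares an atom with a kept piece of scale at least $\rho$, possibly itself. Let $Q(i,j,\rho)$ be the tree of that kept piece. It belongs to a constraint containing $ij$. It also contains the center of the shared atom, so

$$\operatorname{dist}\big(i,Q(i,j,\rho)\big)\le3\rho.\tag{6}$$

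Apply Theorem 3 to the trees of all kept pieces, taking for each the parameter $R$ equal to nine times its scale. Let $Y_S$ be the union of the enlarged trees belonging to $S$. Then

$$c(Y_S)\le187\cdot9\cdot8f^2\,c(y_S).$$

It remains to check that this is an integral solution. Take a pair $ij$ located at distinct vertices, and let $\bar\rho$ be the largest scale not exceeding $\operatorname{dist}(i,j)$. Consider the sequence

$$Q(i,j,1),\ Q(i,j,2),\ \dots,\ Q(i,j,\bar\rho),\ Q(j,i,\bar\rho),\ \dots,\ Q(j,i,2),\ Q(j,i,1).$$

Since edges cost at least 4, (6) shows that the first tree contains $i$ and the last contains $j$. Two consecutive trees indexed by $\rho$ and $2\rho$ are at distance at most $3\rho+6\rho$, and both have $R\ge9\rho$. The two middle trees are at distance at most $3\bar\rho+2\bar\rho+3\bar\rho$, and both have $R\ge9\bar\rho$. So consecutive trees meet after enlargement, and $\bigcup_{S\ni ij}Y_S$ connects $i$ to $j$. ◀

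The comparison with multipath routing extends to other surfaces.

▶ **Corollary 14.** *For a universe of overlap $f$ on a network of genus $g$, the single-path optimum is at most $O(f^2\log(g+2))$ times the multipath optimum.*

**Proof.** Sidiropoulos [22] showed that $G$ embeds into a random planar graph so that no distance decreases, and each distance grows by a factor $O(\log(g+2))$ in expectation. Chang et al. [7] showed that for any set of vertices in a planar graph, there is a weighted minor on exactly that set which preserves its distances within a constant factor. So we may assume that the random planar graph $G'$ has vertex set $V$.

Move an optimal fractional solution to $G'$, by replacing each edge of $G$ with a shortest path of $G'$. Its expected cost grows by a factor $O(\log(g+2))$. Round it as in the proof of Theorem 2. Then replace each edge of $G'$ with a shortest path of $G$, which does not increase the cost. ◀

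## 6 Two limitations

▶ **Proposition 15.** *The masked VPN problem is APX-hard, even if $G$ is $K_4$ with unit costs (with terminals sharing vertices) and the mask is bipartite with maximum degree 3.*

**Proof.** Vertex cover is APX-hard in cubic graphs [1]. Let $\Gamma$ be a cubic graph with $m$ edges and vertex cover number $\tau$, so that $\tau\ge m/3$. We may assume that no component of $\Gamma$ is $K_4$. By Brooks' theorem we can then color $\Gamma$ properly with colors $1,2,3$ in polynomial time.

Let $G$ have vertices $0,1,2,3$. Each vertex $x$ of $\Gamma$ becomes a terminal located at its color. Each edge $e=xy$ of $\Gamma$ gives three terminals: $e_0$ at vertex $0$, $e_1$ at the color of $x$, and $e_2$ at the color of $y$. It also gives the mask edges $xe_0$, $ye_0$, $e_0e_1$ and $e_1e_2$. The mask is bipartite and has maximum degree 3.

Let $C$ be a vertex cover of $\Gamma$. Each $x\in C$ buys the edge from its color to $0$. For $e=xy$, terminal $e_1$ buys the edge between the colors of $x$ and $y$. Terminal $e_0$ buys the edge from $0$ to the color of one end of $e$, choosing an end outside $C$ if there is one. This is feasible and costs $2m+|C|$.

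Conversely, take any single-path solution. By König's theorem, the capacity of an edge of $G$ is the size of a minimum vertex cover of the mask edges routed through it. These covers give edge sets $Y_i$, of total size equal to the cost, such that $Y_i\cup Y_j$ connects $i$ to $j$ for each mask edge $ij$. For $e=xy$, the sets $Y_{e_0},Y_{e_1},Y_{e_2}$ together connect three distinct vertices, so their sizes sum to at least 2. If $Y_x=Y_y=\emptyset$, the sum is at least 3, since then $|Y_{e_0}|\ge2$ and $|Y_{e_1}|+|Y_{e_2}|\ge1$. Let $C$ consist of all $x$ with $Y_x\neq\emptyset$, together with one end of each edge they leave uncovered. The solution costs at least $2m+|C|$.

So the optimum is $2m+\tau\le7\tau$, and a $(1+\varepsilon)$-approximate solution yields a vertex cover of size at most $(1+7\varepsilon)\tau$. ◀

▶ **Proposition 16.** *Theorem 3 fails for graphs of treewidth 3, whatever constant replaces $187$.*

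**Proof.** Suppose it holds with an integer constant $\alpha\ge1$, and put $\varepsilon=1/(4\alpha)$. Start with a single edge $oo'$ of length 1, and perform $n$ rounds of the following operation. Replace every edge that is not a spoke, say of length $\ell$, by a *gadget*. This consists of $2\alpha$ parallel *branches*, each a path of two edges of length $\ell/2$, and a new vertex $w$ joined to their midpoints by *spokes* of length $\varepsilon\ell$. A branch includes everything that later replaces its edges. The treewidth is at most 3: use bags consisting of the two ends of a gadget, its vertex $w$, and one midpoint.

Our family consists of all $o$-$o'$ paths without spokes, with $R=1$, and all the single vertices $w$, with $R=\varepsilon\ell$. The enlargement of $w$ costs at most $\alpha\varepsilon\ell=\ell/4$. So it stays at distance at least $\ell/4$ from the ends of its gadget, and it enters at most $\alpha$ branches.

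Choose a path $Q$ of the family by picking branches uniformly at random. In each gadget that $Q$ traverses, with probability at least $1/2$ it uses a branch that the enlargement of $w$ does not enter. Then $Q^*$ must contain a spoke of this gadget, or length at least $\ell/4$ in its other branches. Either way it pays at least $\varepsilon\ell$, and these payments are for disjoint edge sets in different gadgets traversed by $Q$. In each round, the values $\ell$ of the traversed gadgets sum to 1. Hence $\mathbb E[c(Q^*)]\ge\varepsilon n/2$, which exceeds $\alpha$ when $n>8\alpha^2$. ◀

## 7 Conclusion

On planar networks, the capped hose problem is APX-hard and has a constant-factor approximation, and splitting traffic over several paths saves at most a constant factor. Our results do not settle the question of Bosman and Olver for general networks.

We leave open whether Theorem 1 extends to all proper minor-closed classes. Proposition 16 rules out a direct extension of our proof, but it is not an integrality gap. The subgraph $A(j,5s_j)$ depends on $y_j$ only through its cost, and a rounding that uses more of $y_j$ might succeed. It would also be interesting to find the right dependence on $f$ in Theorem 2, and to bring the constant of Theorem 1 into a range where the algorithm could compete with the heuristics of [13].
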